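# Exact Worst-Case Inputs for Sparse Random Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which inputs a sparse random embedding distorts the most. Freksen et al. (2018) and Jagadeesan (2019) answered this up to constant factors, and Skorski, Temperoni and Theobald (2022) sought explicit extremizers through majorization. We give exact answers. (a) For every embedding dimension, every sparsity and all integers $d\ge2$ and $k\ge d^2$, the worst $d$-th error moment over unit vectors with $\|x\|_\infty\le k^{-1/2}$ *equals* the larger of two numbers: the moment of the vector with $k$ equal entries, and the moment of a dense Gaussian embedding. (b) For feature hashing, with no restriction on any parameter, every error moment is maximized by a vector with at most two non-zero magnitudes. (c) We find the sharp Khintchine constants for sparse random signs of every density, for the exponents $4$, $6$ and all real $d\ge7$. The proofs rest on (d) a comparison of *random partitions* and (e) a *convexity principle* that replaces majorization, which fails below density $1/3$.

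## 1 Introduction

### 1.1 Background: Sparse Random Embeddings

For a random $m\times n$ matrix $A$ and a unit vector $x$, let $E(x)=\|Ax\|_2^2-1$. By the lemma of Johnson and Lindenstrauss [10], $m=O(\epsilon^{-2}\log\frac1\delta)$ rows suffice for

$$\Pr[|E(x)|>\epsilon]\le\delta. \tag{1}$$

Kane and Nelson [11] achieve this with $s=O(\epsilon m)$ non-zero entries per column. Applications often use far fewer, down to $s=1$ in *feature hashing* [16]. Such matrices cannot handle all inputs. They are justified by a bound on the *dispersion* $v=\|x\|_\infty/\|x\|_2$, and the admissible dispersion is known up to constant factors [6, 9].

### 1.2 Motivation: Which Inputs Are the Hardest to Embed?

The guarantees of [6, 9, 15] come from Markov's inequality and an estimate of

$$\sup\{\mathbb E\,E(x)^d:\ \|x\|_2=1,\ \|x\|_\infty\le v\},\qquad d\approx\log(1/\delta). \tag{2}$$

The estimates in [6, 9] lose a factor $C^d$, which is a power of $1/\delta$. Skorski, Temperoni and Theobald [15] stressed that such losses can make a guarantee useless in practice, and proposed to identify the worst input instead.

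Two effects compete in (2). Spreading the mass of $x$ increases the variance $\frac2m(1-\sum_i x_i^4)$, while concentrating it makes each collision of coordinates more harmful. The literature accordingly has two candidates. The lower bounds of [6, 9] use $v^{-2}$ equal entries. The analysis of [15] uses one entry $v$ and spreads the remaining mass evenly. The majorization lemma behind the second choice is invalid for densities below $1/3$ (Section 3.2), so sparse matrices need different tools.

### 1.3 Contributions

**Exact Guarantees for Every Sparsity.** Let $f_k$ be the unit vector with $k$ equal non-zero entries, and let $v=k^{-1/2}\le1/d$. Theorem 1 shows that the supremum (2), taken over all $n$, is exactly

$$\max\big\{\mathbb E\,E(f_k)^d,\ \ \mathbb E(\chi_m^2/m-1)^d\big\}.$$

This holds for all $m$ and $s$, and for a much wider class of matrices with independent columns.

**Feature Hashing at Every Dispersion.** For $s=1$, Theorem 2 solves (2) for all $m,n,d,v$. Some maximizer has a number of entries equal to $v$ and all other non-zero entries equal to each other. This family contains both earlier candidates. It also contains a maximizer of the moment generating function of the Kane–Nelson block construction, for every $s$.

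**Techniques of Further Interest.**

*Comparison of random partitions.* We write an error moment as an average over the pattern of coincidences among $d$ samples from $(x_i^2)$. This separates the input from the matrix, and each side then needs only three estimates.

*Pair-convexity.* When $x_1^2+x_2^2$ is fixed, sparse moments need not be monotone in $x_1^2x_2^2$, as majorization would require. We show that the moments of feature hashing and of sparse linear forms are *convex* in this product. For linear forms this gives sharp Khintchine constants (Theorem 3), whose extremizers can have any finite number of non-zero entries.

### 1.4 Related Work

**Theory of Sparse Random Embeddings.** Besides [6, 9, 11, 15], explicit bounds that do not use dispersion appear in [13]. Recent bounds for more general sparse chaoses [4] hold up to constants. The closest exact result is due to Skorski and Temperoni [14], who treat the dense case $s=m$, where the error moments are Schur-concave. The collision case of our Lemma 4 follows their argument.

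**Sharp Khintchine Inequalities.** Eaton [5] proved Schur-concavity of moments for random signs. Havrilla and Tkocz [7] extended it to signs of density $p\ge1/2$ and all exponents $d\ge3$, and showed that $1/2$ is optimal for $d=3$. Achlioptas [1] proved Gaussian domination of even moments at $p=1/3$. The same threshold governs the sub-Gaussian variance proxy [2].

**Combinatorial Tools.** Expansions of error moments over multigraphs are standard [6, 11]. We combine them with the configuration model [3] and with Kingman's random partitions [12]. Lemma 3 adapts the two-variable argument that Hoeffding [8] used for symmetric multi-affine functions.

## 2 Exact Guarantees for Sparse Random Projections

### 2.1 Preliminaries & Notation

Let $\mathcal X_{n,v}=\{x\in\mathbb R^n:\|x\|_2=1,\ \|x\|_\infty\le v\}$, where $n^{-1/2}\le v\le 1$. The *flat* vector $f_k$ has $k$ entries $k^{-1/2}$ and zeros elsewhere. A vector in $\mathcal X_{n,v}$ is *two-level* if it has the form

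$$(v,\dots,v,\ a,\dots,a,\ 0,\dots,0),\qquad 0<a<v,$$

where any of the three groups may be empty. There are $O(n/v^2)$ such vectors, and for $v=1$ they are $f_1,\dots,f_n$.

We write $\|X\|_d=(\mathbb E|X|^d)^{1/d}$ and $(k)_\ell=k(k-1)\cdots(k-\ell+1)$. The number

$$\gamma_d=\mathbb E(\chi^2_m/m-1)^d$$

is the $d$-th error moment of a matrix with independent $N(0,1/m)$ entries.

A partition $\pi$ of $[d]=\{1,\dots,d\}$ with $\ell$ classes has *rank* $d-\ell$. A class is *large* if it has at least two elements. Given a unit vector $x$, draw $d$ independent indices from the distribution $(x_i^2)$ and group the draws that coincide. We denote by $P_x(\pi)$ the probability of obtaining $\pi$.

### 2.2 Construction of the Embeddings

The two constructions of [11] have independent columns $A_1,\dots,A_n$, sampled as follows.

> 1. Choose $s$ rows. The *uniform* construction takes a uniformly random $s$-subset. The *block* construction takes one random row from each of $s$ fixed blocks of $m/s$ rows.
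> 2. Fill these positions with independent random signs divided by $\sqrt s$, and the others with zeros.

More generally, call $A$ *admissible* if its columns are i.i.d. unit vectors, their law is invariant under a sign change of any coordinate, and every entry has variance $1/m$. Both constructions are admissible. For a unit vector $x$ we have

$$E(x)=\sum_{i\ne j}x_ix_j\langle A_i,A_j\rangle,\qquad\text{and we put}\quad \mu_d(x)=\mathbb E\,E(x)^d.$$

We also use the *hashing chaos*

$$Z(x)=\sum_{i\ne j}x_ix_j\sigma_i\sigma_j\,\mathbb I[h(i)=h(j)\ne0]. \tag{3}$$

Here the $\sigma_i$ are independent random signs. The $h(i)$ are i.i.d. in $\{0,1,\dots,B\}$, independent of the signs, with arbitrary probabilities $p_0,\dots,p_B$. Three cases matter:

- With $B=m$ equally likely buckets and $p_0=0$, $Z(x)$ is the error of feature hashing.
- With $B=m/s$ equally likely buckets and $p_0=0$, the average of $s$ independent copies of $Z(x)$ is the error of the block construction.
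- With $B=1$ and $p_1=s/m$, $Z(x)$ is the row contribution $E_r(x)$ studied in [9, 15].

Finally, the *sparse linear form* of density $p\in(0,1]$ is $S(x)=\sum_ix_iY_i$. The $Y_i$ are independent, equal to $\pm1$ with probability $p/2$ each, and zero otherwise.

### 2.3 Key Techniques for the Analysis

The lemmas and theorems are proved in the Appendix.

**Error Moments as Averages over Partitions.** The first lemma contains everything that Theorem 1 needs from the matrix.

**Lemma 1.** *Let $A$ be admissible and $d\ge2$ an integer. There are weights $W(\pi)\ge0$ and a number $q\in[0,1]$, independent of $n$ and $x$, such that*

$$\mu_d(x)=\sum_\pi P_x(\pi)W(\pi)$$

*for all unit vectors $x$. Moreover:*

1. *$W(\pi)=\gamma_d$ at rank $0$, and $W(\pi)=(1-q)\gamma_d$ at rank $1$;*
2. *$W(\pi)\le\gamma_d$ if $\pi$ has at most one large class;*
3. *$W(\pi)\ge(1-r(2r-1)q)\gamma_d$ at rank $r$.*

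Sparsity enters only through partitions with two or more large classes, whose weights can be far above $\gamma_d$. We never bound those weights from above, which is why no constant is lost.

**Comparison of Random Partitions.** The second lemma contains everything needed from the input.

**Lemma 2.** *Let $d\ge4$ and $k\ge d^2$ be integers, and let $x$ be a unit vector with $\|x\|_\infty\le k^{-1/2}$. Put $L(\pi)=P_x(\pi)/P_{f_k}(\pi)$, and let $\vartheta$ be the value of $L$ on partitions with class sizes $(2,2,1,\dots,1)$. Then $0\le\vartheta\le1$, and there is $\kappa\ge0$ such that:*

1. *$L(\pi)\ge\vartheta+\kappa$ at rank $1$;*
2. *$L(\pi)\le\vartheta$ if $\pi$ has at least two large classes;*
3. *$L(\pi)\ge\vartheta-\frac d{d-1}(r-2)\kappa$ at rank $r\ge2$.*

**Extremal Properties of Quadratic and Linear Chaos.** Let $\Phi(x)$ be a continuous symmetric function of $x_1^2,\dots,x_n^2$. Once $x_3,\dots,x_n$ and $x_1^2+x_2^2$ are fixed, $\Phi$ is a function of $w=x_1^2x_2^2$. Schur-concavity in $(x_i^2)$ means that this function is always non-decreasing. We call $\Phi$ *pair-convex* if it is always convex.

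**Lemma 3.** *A pair-convex function attains its maximum over $\mathcal X_{n,v}$ at a two-level vector.*

**Lemma 4.** *For every hashing chaos and every integer $d\ge1$, the moment $\mathbb EZ(x)^d$ is pair-convex.*

**Lemma 5.** *For every density $p$ and every $d\in\{4,6\}\cup[7,\infty)$, the moment $\mathbb E|S(x)|^d$ is pair-convex.*

### 2.4 Bounds Based on Error Moments

Lemmas 1 and 2 combine into our main result.

**Theorem 1 (Exact Error Moments).** *Let $A$ be admissible, and let $d\ge2$ and $k\ge d^2$ be integers. Then*

$$\sup_{n\ge k}\ \max_{x\in\mathcal X_{n,k^{-1/2}}}\mu_d(x)=\max\{\mu_d(f_k),\ \gamma_d\}. \tag{4}$$

*For $d\ge4$, each such $x$ satisfies*

$$\mu_d(x)\le\vartheta\,\mu_d(f_k)+(1-\vartheta)\,\gamma_d, \tag{5}$$

*where the weight $\vartheta\in[0,1]$ from Lemma 2 does not depend on the embedding.*

In particular, a sparse embedding is no worse than a Gaussian one in the $d$-th moment on *all* inputs of dispersion at most $k^{-1/2}$ if and only if it is no worse on the *single* input $f_k$. Markov's inequality gives the following guarantee.

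**Corollary 1 (Error Confidence).** *Let $d$ be even, $v\le1/d$ and $k=\lfloor v^{-2}\rfloor$. Then (1) holds on $\mathcal X_{n,v}$ with $\epsilon=\big(\max\{\mu_d(f_k),\gamma_d\}/\delta\big)^{1/d}$.*

Pair-convexity gives results with no condition on the dispersion.

**Theorem 2 (Arbitrary Dispersion).** *For all $m,n,v$, each of the following attains its maximum over $\mathcal X_{n,v}$ at a two-level vector, and hence at a flat vector when $v=1$:*

1. *every moment $\mu_d(x)$ of feature hashing, even with unequal bucket probabilities;*
2. *every moment of the row contribution $E_r(x)$, for every $s$;*
3. *$\mathbb E\,\mathrm e^{tE(x)}$ for the block construction, for every $s$ and every $t\ge0$.*

**Theorem 3 (Sharp Sparse Khintchine Inequality).** *Let $d\in\{4,6\}\cup[7,\infty)$. For every density $p$ and every $n$,*

$$\max_{x\in\mathbb R^n,\ \|x\|_2=1}\|S(x)\|_d=\max_{1\le k\le n}\frac{\|Y_1+\dots+Y_k\|_d}{\sqrt k}.$$

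*Moreover, $\mathbb E|S(x)|^d$ is Schur-concave in $(x_i^2)$ for all $n$ if and only if $p\ge1/3$.*

### 2.5 Discussion

*Remark 1 (Range of Theorem 1).* Let $\epsilon,\delta$ be small, $m=\Theta(\epsilon^{-2}\log\frac1\delta)$ and $s\le c/(\epsilon\log^2\frac1\epsilon)$ for a small constant $c$. By the main theorem of [9], the uniform construction satisfies (1) on all inputs of dispersion at most $v$ only if $v=O(\sqrt{\epsilon s}\,\log\frac1\epsilon/\log\frac1\delta)$. For these sparsities, the condition $v\le1/d$ with $d=\Theta(\log\frac1\delta)$ therefore covers every dispersion at which the embedding works.

*Remark 2 (All Flat Vectors Occur).* Take feature hashing and fix $2\le k\le n$. Let $m\to\infty$ with $d$ even and $d/\log m\to k-1$. A pattern of signs and collisions in which the entries of $f_l$ occupy $l-j$ buckets has probability $\Theta(m^{-j})$. The largest absolute error among these patterns is $j(j+1)/l\le j$. Hence

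$$\|E(f_l)\|_d\to\max_{0\le j<l}\frac{j(j+1)}l\,\mathrm e^{-j/(k-1)},$$

and this limit is largest exactly for $l=k$. So none of $f_2,\dots,f_n$ can be dropped from Theorem 2. Also $\gamma_d^{1/d}\to0$, so $f_k$ beats both $f_{k-1}$ and the Gaussian value. Thus (4) does need a condition relating the moment order to the dispersion.

*Remark 3 (What Remains Open).* For $s\ge2$ and $v>1/d$, we do not identify the maximizer of an individual moment $\mu_d$. For all integers $k\ge1$ and even $d$, Lemma 1 still gives

$$\|E(x)\|_d\le(1+d/k)\,\|E(f_{k+d})\|_d\qquad\text{when }\|x\|_\infty\le k^{-1/2}.$$

Indeed, a partition with $\ell$ classes has $P_x(\pi)\le k^{\ell-d}\le(1+d/k)^dP_{f_{k+d}}(\pi)$. Our exact statements concern moments and moment generating functions. We do not claim that the same vectors maximize tail probabilities.

## 3 Evaluation

The numbers in this section come from closed formulas, not from simulations.

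### 3.1 Implementation

For feature hashing and the block construction, (4) can be evaluated quickly. Let $R_j$ be a sum of $j$ random signs, let $B=m/s$, and define the formal series

$$K(t,z)=\mathrm e^{-z}\sum_{j\ge0}\frac{z^j}{j!}\,\mathbb E\,\mathrm e^{t(R_j^2-j)}.$$

Conditioning on the bucket loads gives

$$\mathbb E\,\mathrm e^{tskE(f_k)}=\Big(\frac{k!}{B^k}[z^k]\,\mathrm e^{Bz}K^B\Big)^s=\Big(\sum_\ell\frac{(k)_\ell}{B^\ell}[z^\ell]K^B\Big)^s.$$

The moment $\mathbb E(R_j^2-j)^i$ is a polynomial in $j$ of degree at most $i$, so $[t^i]K$ has degree at most $i$ in $z$. Both variables can therefore be truncated at degree $d$. Repeated squaring computes $\mu_d(f_k)$ in $O(d^4\log m)$ arithmetic operations, regardless of $n$ and $k$.

For the uniform construction, Lemma 1 gives a finite formula. At $d=4$ it reads

$$\mu_4(f_k)=\frac{k-1}{k^3}\Big(8\tau+\frac{48(k-2)}{m^2}+(k-2)(k-3)\gamma_4\Big), \tag{6}$$

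where

$$\gamma_4=\frac{12}{m^2}+\frac{48}{m^3},\qquad \tau=\mathbb E\langle A_1,A_2\rangle^4=\frac1{ms^2}+\frac{3(s-1)^2}{s^2m(m-1)}.$$

### 3.2 Baselines: The Bound from Majorization

Lemma 2 of [15], in the arXiv version, asserts Schur-concavity of even moments of $S(x)$ at every density. For unit vectors, however,

$$\mathbb ES(x)^4=3p^2+p(1-3p)\sum_ix_i^4,$$

which is strictly Schur-convex for $p<1/3$. Theorem 3 gives the exact range in which the lemma is valid.

Theorem 1 of [15] is affected as well. Let $x^*$ have one entry $v$ and $n-1$ equal entries, and put $T_j=4\|S(x^*)\|_j^2$ with $p=s/m$. That theorem bounds $\mu_4(x)$ by $(Q/s)^4$, where $6T_2^2/Q^2+T_4^4/Q^4=\mathrm e^{2/m}-1$. Fix $s$ and $k$, take $v=k^{-1/2}$ and $n=k^2+1$, and let $m\to\infty$. Then

$$(Q/s)^4\sim\frac{128\|x^*\|_4^8}{ms^2}\le\frac{512}{ms^2k^4},\qquad\text{whereas}\qquad\mu_4(f_k)\sim\frac{8(k-1)}{ms^2k^3}.$$

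The stated bound thus fails for $k\ge9$ and large $m$. Our Theorems 1 and 2 provide replacements.

### 3.3 Synthetic Benchmark

**Sparsity.** By (6), $\mu_4(f_k)\le\gamma_4$ whenever $s\ge\sqrt{m/(3k)}$. For $k\ge16$, Theorem 1 extends this to every input of dispersion at most $k^{-1/2}$. For the uniform construction with $m=10^4$ and $v=0.1$, the worst case is as follows.

| $s$ | 1 | 2 | 4 | 5 | $\ge6$ |
|---|---|---|---|---|---|
| $\sup_x\mu_4(x)/\gamma_4$ | 1.640 | 1.145 | 1.021 | 1.006 | exactly 1 |

**Linear forms.** Expanding in cumulants gives

$$\mathbb ES(f_k)^6=15p^3+\frac{15p^2(1-3p)}k-\frac{p(15p-30p^2-1)}{k^2}.$$

For $\frac16\le p<\frac13$, the best $k$ is the one with $1/k$ closest to $\frac{15p(1-3p)}{2(15p-30p^2-1)}$. This ratio moves continuously from $15/16$ to $0$. Hence every $k\ge1$ is the optimal length for some density. For example, $p=0.25,\ 0.3,\ 0.32$ give $k=2,\ 4,\ 8$.

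## 4 Conclusions

For dispersion $k^{-1/2}\le1/d$, the worst $d$-th error moment of a sparse embedding is determined by one flat vector and the Gaussian limit. For feature hashing, two-level vectors are extremal at every dispersion. It remains open whether they also maximize every moment of the Kane–Nelson constructions for all $s$ and $v$.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

The vector $f_k$ is feasible. So is $f_n$ for $n\ge k$, and $\mu_d(f_n)\to\gamma_d$ by Lemma 1. This proves the lower bound in (4).

If $d\le3$, no partition has two large classes, so $\mu_d(x)\le\gamma_d$ by Lemma 1. It remains to prove (5) for $d\ge4$.

Since $P_x$ and $P_{f_k}$ are probability distributions,

$$\Delta:=\mu_d(x)-\vartheta\mu_d(f_k)-(1-\vartheta)\gamma_d=\sum_\pi P_{f_k}(\pi)\,(L(\pi)-\vartheta)(W(\pi)-\gamma_d).$$

We bound the product $(L-\vartheta)(W-\gamma_d)$ using Lemmas 1 and 2.

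- At rank $0$ it vanishes.
- At rank $1$ it is at most $-\kappa q\gamma_d$.
- At rank $r\ge2$ with $L>\vartheta$, the partition has only one large class. Then $W\le\gamma_d$, and the product is non-positive.
- At rank $r\ge2$ with $L\le\vartheta$, it is at most $\frac d{d-1}(r-2)\,r(2r-1)\,\kappa q\gamma_d$.

Let $\rho_r$ be the probability of rank $r$ under $P_{f_k}$. We obtain

$$\Delta\le\kappa q\gamma_d\Big(-\rho_1+\frac d{d-1}\sum_{r\ge3}(r-2)r(2r-1)\rho_r\Big). \tag{7}$$

A partition of rank $r$ can be built from singletons by at least $r!$ different sequences of $r$ merges: fix a spanning forest of its classes and add the edges in any order. Put $N=\binom d2$. For $r\ge2$, the number of partitions of rank $r$ is therefore at most

$$\frac1{r!}\prod_{j=0}^{r-1}\binom{d-j}2\le\frac{d-2}d\cdot\frac{N^r}{r!}.$$

Each has probability $(k)_{d-r}/k^d$, while $\rho_1=N(k)_{d-1}/k^d$. Since $k\ge d^2$,

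$$(k)_{d-1}/(k)_{d-r}\ge(k-d)^{r-1}\ge(2N)^{r-1}.$$

It follows that $\frac d{d-1}\rho_r\le\rho_1/(r!\,2^{r-1})$. Finally, with $a_r=\frac{2(r-1)^2}{(r-1)!\,2^{r-1}}$,

$$\sum_{r\ge3}\frac{(r-2)(2r-1)}{(r-1)!\,2^{r-1}}=\sum_{r\ge3}(a_r-a_{r+1})=a_3=1.$$

The bracket in (7) is thus non-positive, and $\Delta\le0$. ∎

### A.2 Proof of Lemma 1

**Graph weights.** For a loopless multigraph $H$, assign independent columns to its vertices and put

$$\omega(H)=\mathbb E\prod_{\{i,j\}\in H}\langle A_i,A_j\rangle.$$

Put $\omega(H)=0$ if $H$ has a loop. Expanding in coordinates and using sign invariance shows that $\omega(H)\ge0$, and that $\omega(H)=0$ if some degree is odd.

We have $\mathbb EA_iA_i^T=I/m$. So for a cycle of length $l\ge2$ through a vertex $i$, the expected product of its edges given $A_i$ is

$$A_i^T(I/m)^{l-1}A_i=m^{1-l}. \tag{8}$$

This does not depend on $A_i$. Hence gluing disjoint cycles at one common vertex does not change their total weight.

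**The representation.** Attach two labelled half-edges to every element of $[d]$. For a perfect matching $M$ of the $2d$ half-edges, let $M/\pi$ be the induced multigraph on the classes of $\pi$. Define

$$W(\pi)=\frac{\sum_M\omega(M/\pi)}{\prod_{C\in\pi}(2|C|-1)!!}.$$

This depends only on the class sizes. By the multinomial theorem, the coefficient of $\prod_ix_i^{2\alpha_i}$ in $\mu_d(x)$ is

$$2^d\,d!\sum_H\frac{\omega(H)}{\prod_{i<j}h_{ij}!},$$

where $H$ ranges over loopless multigraphs with degrees $2\alpha_i$, and $h_{ij}$ are the edge multiplicities. Each such $H$ arises from $\prod_i(2\alpha_i)!/\prod_{i<j}h_{ij}!$ matchings. Since $(2a)!=2^aa!\,(2a-1)!!$, the coefficient equals $\frac{d!}{\prod_i\alpha_i!}W(\pi)$, where the class sizes of $\pi$ are the non-zero $\alpha_i$. This proves $\mu_d(x)=\sum_\pi P_x(\pi)W(\pi)$.

**Rank zero.** Let $\pi_0$ be the partition into singletons. As $n\to\infty$, we have $P_{f_n}(\pi_0)\to1$. Also $Af_n$ is a normalized sum of bounded i.i.d. centered vectors, so it converges to $N(0,I/m)$ with all moments. Hence $W(\pi_0)=\gamma_d$, which is positive by (8).

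Choose a random matching $M$ with probability $\omega(M/\pi_0)/\gamma_d$. Then $M/\pi_0$ is a union of disjoint cycles on $[d]$, and its law is invariant under permutations. Let $q$ be the probability that two given elements lie on the same cycle.

**Other partitions.** Let $T$ be the union of the large classes of $\pi$. We claim that

$$W(\pi)\ge\gamma_d\Pr[\text{the elements of }T\text{ lie on distinct cycles of }M/\pi_0], \tag{9}$$

with equality if $\pi$ has only one large class.

Call $M$ *separated* if $M/\pi$ has no loop and no component containing two large classes. Singletons have degree two. So each component is then a cycle of singletons, or a family of cycles glued at one large class $C$. These cycles pair up the $2|C|$ half-edges of $C$.

Permuting half-edges within classes preserves $M/\pi$ and acts transitively on the $\prod_C(2|C|-1)!!$ systems of pairings. The contribution of separated matchings to $W(\pi)$ is therefore the sum of $\omega(M/\pi)$ over those that induce one fixed system. Take the system that pairs the two half-edges of each element.

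The matchings inducing this system are exactly those for which $M/\pi_0$ is loopless and has the elements of $T$ on distinct cycles. For them, $\omega(M/\pi)=\omega(M/\pi_0)$ by (8). So the separated matchings contribute exactly the right side of (9). The remaining matchings contribute a non-negative amount. If there is only one large class, they all have loops and contribute zero. This proves the claim.

The equality case of (9) gives the rest of item 1, and item 2. At rank $r$ we have $|T|\le2r$, so item 3 follows from a union bound over at most $\binom{2r}2$ pairs. ∎

### A.3 Proof of Lemma 2

Put $z_i=kx_i^2\in[0,1]$, so that $\sum_iz_i=k$. For $\ell\le d$ and a function $g(t_1,\dots,t_\ell)$, define

$$\langle g\rangle_\ell=\frac1{(k)_\ell}\sum_{i_1,\dots,i_\ell\text{ distinct}}z_{i_1}\cdots z_{i_\ell}\;g(z_{i_1},\dots,z_{i_\ell}).$$

If $\pi$ has class sizes $\lambda_1\ge\dots\ge\lambda_\ell$, then

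$$L(\pi)=\Big\langle\prod_jt_j^{\lambda_j-1}\Big\rangle_\ell. \tag{10}$$

For $g$ depending only on $t_1,\dots,t_\ell$, summing over one more index gives

$$\langle g\rangle_{\ell+1}=\Big\langle g\cdot\frac{k-t_1-\dots-t_\ell}{k-\ell}\Big\rangle_\ell=\langle g\rangle_\ell+\frac1{k-\ell}\sum_{j=1}^\ell\langle g\,(1-t_j)\rangle_\ell. \tag{11}$$

In particular, $\langle g\rangle_\ell$ is non-decreasing in $\ell$ when $g\ge0$.

We have $\vartheta=\langle t_1t_2\rangle_{d-2}\ge0$, and we set $\kappa=\langle t_1(1-t_2)\rangle_{d-2}$. Symmetry and $t_1^2+t_2^2\ge2t_1t_2$ give $\langle t_1^2\rangle_{d-2}\ge\vartheta$. Equivalently, $\langle t_1(1-t_1)\rangle_{d-2}\le\kappa$. Together with monotonicity, this yields

$$\langle g\,(1-t_j)\rangle_\ell\le\kappa\qquad\text{whenever }0\le g\le t_1\text{ and }j\le\ell\le d-2. \tag{12}$$

**Item 1.** At rank one, $L=\langle t_1\rangle_{d-1}\ge\langle t_1\rangle_{d-2}=\vartheta+\kappa$.

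**Item 2.** With two large classes, $\ell\le d-2$ and $L\le\langle t_1t_2\rangle_\ell\le\vartheta$.

**Item 3.** Here $\ell=d-r$. Write the monomial in (10) as $g\,t_{j_1}\cdots t_{j_{r-2}}$, with $g=t_1^2$ or $g=t_1t_2$. The inequality $\prod_it_{j_i}\ge1-\sum_i(1-t_{j_i})$ and (12) give

$$L\ge\langle g\rangle_\ell-(r-2)\kappa.$$

By (11) and (12), each of the $r-2$ steps from $\ell$ to $d-2$ raises $\langle g\rangle$ by at most $\frac{d\kappa}{k-d}\le\frac\kappa{d-1}$. Since $\langle g\rangle_{d-2}\ge\vartheta$, item 3 follows.

**The bound $\vartheta\le1$.** Put $\beta=\langle1-t_1\rangle_{d-2}\ge0$. From $\langle1\rangle_1=1$, (11) and monotonicity,

$$\langle1\rangle_{d-2}\le1+\beta\sum_{\ell=1}^{d-3}\frac\ell{k-\ell}\le1+\frac\beta2.$$

Hence $\vartheta\le\langle t_1\rangle_{d-2}=\langle1\rangle_{d-2}-\beta\le1$. ∎

### A.4 Proof of Lemma 3

Among the maximizers with non-negative entries, choose one that minimizes $\sum_ix_i^4$. Suppose that two of its entries satisfy $0<x_1<x_2<v$. With $x_1^2+x_2^2$ fixed, $w=x_1^2x_2^2$ can move in both directions inside $\mathcal X_{n,v}$.

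A convex function with an interior maximum on an interval is constant there. So we can increase $w$ slightly and still have a maximizer. This decreases $\sum_ix_i^4$, a contradiction. Hence all entries in $(0,v)$ are equal. ∎

### A.5 Proof of Lemma 4 and Theorem 2

Assume $x_i\ge0$. Write $x_1^2=c+y$ and $x_2^2=c-y$ with $c$ fixed, so that $w=c^2-y^2$. We show that

$$\mathbb EZ(x)^d=F_1(w)+F_2(c^2-w) \tag{13}$$

for polynomials $F_1,F_2$ with non-negative coefficients. Both terms are then convex on $[0,c^2]$.

Let $Z'$ be the chaos (3) on the indices $3,\dots,n$. We condition on $h(1)=b$ and $h(2)=b'$. The case $b=b'=0$ contributes a non-negative constant.

**Collision: $b=b'\ne0$.** Put

$$V=\sum_{j\ge3}x_j\sigma_j\mathbb I[h(j)=b],\qquad\xi=x_1\sigma_1+x_2\sigma_2,\qquad\zeta=x_1x_2\sigma_1\sigma_2.$$

Then $Z=Z'+2V\xi+2\zeta$. Its $d$-th moment is a non-negative combination of terms $\mathbb E[Z'^iV^j]\,\mathbb E[\xi^j\zeta^l]$. Averaging over the signs shows that the first factor is non-negative, and that it vanishes for odd $j$.

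For even $j$, use $\xi^2=2c+2\zeta$ and the fact that $\zeta$ is uniform on $\pm\sqrt w$. The second factor is then a polynomial in $w$ with non-negative coefficients. These terms form $F_1$.

**No collision: $b\ne b'$.** Put $\bar p_0=0$ and $\bar p_i=p_i$ for $i\ge1$, and suppose that $\bar p_b\ge\bar p_{b'}$. Now

$$Z=Z'+2\sum_{j\ge3}x_j\sigma_j\Lambda_j,\qquad\Lambda_j=x_1\sigma_1\mathbb I[h(j)=b\ne0]+x_2\sigma_2\mathbb I[h(j)=b'\ne0].$$

Expand $Z^d$, keeping each $\Lambda_j$ intact. A term corresponds to a multigraph on the indices $j\ge3$ that occur in it. A factor from $Z'$ is an edge, and a factor $x_j\sigma_j\Lambda_j$ is a *leg* at $j$.

Averaging over $\sigma_3,\dots,\sigma_n$ removes the term unless every degree, counting legs, is even. In a surviving term, every connected component has an even number of legs.

The average over $h(3),\dots,h(n)$ factors over the components. A component without legs gives a non-negative constant. A component with $\nu$ vertices and $2l>0$ legs must land entirely in bucket $b$ or entirely in bucket $b'$. It gives

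$$\bar p_b^{\,\nu}x_1^{2l}+\bar p_{b'}^{\,\nu}x_2^{2l}=\sum_{i=0}^l\binom li c^{l-i}\big(\bar p_b^{\,\nu}+(-1)^i\bar p_{b'}^{\,\nu}\big)y^i,$$

which has non-negative coefficients in $y$. So the conditional moment is a polynomial $U(y)$ with non-negative coefficients.

The equally likely event $h(1)=b'$, $h(2)=b$ gives $U(-y)$. The sum $U(y)+U(-y)$ has non-negative coefficients in $y^2=c^2-w$. These terms form $F_2$, which proves (13) and Lemma 4.

Items 1 and 2 of Theorem 2 now follow from Lemma 3. For item 3, we have $\mathbb E\,\mathrm e^{tE(x)}=(\mathbb E\,\mathrm e^{tZ(x)/s})^s$. The inner expectation is a non-negative combination of moments of $Z(x)$, so it is pair-convex, and Lemma 3 applies again. ∎

### A.6 Proof of Lemma 5

**Proposition 1.** *Let $\phi$ be an even $C^{2j}$ function on $(-a,a)$ with $\phi^{(2j)}\ge0$. Then $u\mapsto\phi(\sqrt u)$ has a non-negative $j$-th derivative on $(0,a^2)$.*

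*Proof.* The case $j=0$ is trivial. For $j\ge1$, the first derivative is $\phi_1(\sqrt u)$, where

$$\phi_1(t)=\frac{\phi'(t)}{2t}=\frac12\int_0^1\phi''(\theta t)\,\mathrm d\theta.$$

This function is even and satisfies $\phi_1^{(2j-2)}\ge0$, so induction applies. ∎

Let $g(t)=\mathbb E|t+\sum_{i\ge3}x_iY_i|^d$ and $G(u)=g(\sqrt u)$. With $c,y,w$ as in Section A.5,

$$\mathbb E|S(x)|^d=(1-p)^2G(0)+p(1-p)\big[G(c+y)+G(c-y)\big]+\frac{p^2}2\big[G(2c+2\sqrt w)+G(2c-2\sqrt w)\big].$$

For the stated exponents, $g$ is even and has a convex sixth derivative. Convolve $g$ with an even, non-negative, compactly supported mollifier. Since convexity survives limits, we may assume that $g$ is smooth and $g^{(8)}\ge0$.

Proposition 1 with $j=4$ gives $G^{(4)}\ge0$ on $(0,\infty)$. Applying it again with $j=2$ shows that $G(a+t)+G(a-t)$ is convex in $t^2$ for $|t|\le a$. The first bracket is thus convex in $y^2=c^2-w$, and the second is convex in $w$. ∎

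### A.7 Proof of Theorem 3

The formula follows from Lemmas 3 and 5 with $v=1$.

By convexity in $w$, Schur-concavity holds exactly when the right derivative at $w=0$ is always non-negative. Let $g$ be as in Section A.6, without smoothing. Put $x_1^2=a^2-\eta$ and $x_2^2=\eta$, where $a>0$. By Taylor's formula, the derivative of $\mathbb E|S(x)|^d$ at $\eta=0$ is $\frac p2D(a)$, with

$$D(a)=p\,g''(a)+(1-p)\,g''(0)-\frac{g'(a)}a.$$

Since $g^{(4)}\ge0$ and $g^{(6)}\ge0$, Proposition 1 shows that $u\mapsto g''(\sqrt u)$ is non-decreasing and convex. Therefore

$$\frac{g'(a)}a=\int_0^1g''(\theta a)\,\mathrm d\theta\le\int_0^1\big(\theta^2g''(a)+(1-\theta^2)g''(0)\big)\,\mathrm d\theta=\frac13g''(a)+\frac23g''(0).$$

Hence $D(a)\ge(p-\frac13)(g''(a)-g''(0))\ge0$ for $p\ge1/3$.

Conversely, take $n=3$ and $x_3\ne0$, so that $g^{(4)}(0)>0$. As $a\to0$,

$$D(a)=\tfrac12\big(p-\tfrac13\big)g^{(4)}(0)\,a^2+o(a^2).$$

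This is negative for small $a$ when $p<1/3$. ∎
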